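\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\E}{\mathbb{E}}

\title{A Simple Proof of Vanishing Average Regret\\
for Online Learning and Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online retailer with limited stock has to decide what to show each
visitor while it is still finding out what its visitors like. Boskovic,
Chen, Kufel, and Zhou proposed an algorithm for this task that combines
the Upper Confidence Bound (UCB) rule with gradient descent on an
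entropy-regularized dual. Their main theorem says that its average regret
tends to zero. In this work, we give a short and self-contained proof of
that theorem which needs no regret bound for UCB. The regularizer already
makes the algorithm offer every item with probability bounded below, and a
single identity turns this fact into a bound on the estimation error. We
first treat stationary arrivals, for which the absolute regret is
$O(\sqrt{T\log T})$ almost surely and $O(\sqrt T)$ in expectation. We then
carry the argument over to non-stationary arrivals.
\end{abstract}

\noindent\textbf{Key words.} online algorithms, resource allocation, online
convex optimization, entropy regularization, martingales

\smallskip
\noindent\textbf{AMS subject classifications.} 90B05, 90C25, 68W27

\section{Introduction}
A platform that recommends products to a stream of customers faces two
problems at once. It has to ration items that are in short supply, and it
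has to estimate how likely each kind of customer is to buy each item. The
first problem is usually handled by attaching a dual price to every item,
and the second by a bandit algorithm. The two interact, because the prices
decide which offers are made and hence which data are collected.

Boskovic, Chen, Kufel, and Zhou \cite{BCKZ} address both problems with an
integrated algorithm, and their main result \cite[Theorem 3.2]{BCKZ} is
that $\limsup_{T\to\infty}\reg_T/T=0$. Their proof, the only one we know
of, has two ingredients: the analysis of online gradient descent
\cite{Zinkevich} and the regret theorem for UCB \cite{LS}. The second is
the heavier one, and it is invoked to bound the error made by putting
estimated purchase probabilities into the dual objective. That step is
incomplete. The UCB theorem bounds the reward lost while UCB is being
played, whereas the dual objective depends on the estimates for all items,
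including those that UCB avoids. The algorithm also stops using UCB after
a while.

In this paper, we remove the second ingredient. Outside a bounded number
of rounds, the algorithm draws its offer from a distribution that gives
every item at least a fixed probability. For each item and customer type,
the numbers of offers and of sales stay close to the sums of their
conditional expectations, so their ratio stays close to the true purchase
probability. The proof never looks at which items UCB selects, and its
only concentration tool is the Azuma--Hoeffding inequality. It bounds the
regret from both sides, as the equality in the theorem requires, and it
yields the rate $\sqrt{T\log T}$ asserted in the proof in \cite{BCKZ}.

Section~\ref{sec:background} recalls the earlier ideas that we use.
Section~\ref{sec:integrated} states the algorithm and proves the theorem.
Section~\ref{sec:nonstat} treats time-varying arrival rates, and
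Sections~\ref{sec:conclusion} and~\ref{sec:future} summarize the argument
and its limits.

\section{Background}\label{sec:background}
Our proof draws on two lines of work, one for each half of the algorithm.

\subsection{Optimization with Learned Parameters}
The telescoping estimate for projected gradient descent is due, in its
online form, to Zinkevich \cite{Zinkevich}, and we use it as \cite{BCKZ}
does. Ahmadi and Shanbhag \cite{AS} and Ho-Nguyen and
K{\i}l{\i}n\c{c}-Karzan \cite{HK} analyze first-order methods whose
objective contains a parameter that is being estimated at the same time.
For resource allocation, Lobos, Grigas, and Wen \cite{LGW} extend the dual
mirror descent method of Balseiro, Lu, and Mirrokni \cite{BLM} to unknown
parameters, and split the regret into an optimization term and a learning
term. Inequality \eqref{eq:split} below is a split of this familiar kind.
In \cite{AS,HK,LGW} the estimates come from a separate learning procedure.
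Here we must show that the algorithm's own offers make them converge.

\subsection{Exploration by Sampling}
Drawing actions with probabilities proportional to exponentiated scores is
known as Boltzmann exploration. Singh, Jaakkola, Littman, and
Szepesv\'ari \cite{SJLS} use lower bounds on these probabilities to show
that every action is tried infinitely often. More recent work shows, for
sampling problems and regularized bandits, that such a rule needs no
additional exploration \cite{PR,WHW}. Our contribution is to notice that
this mechanism is present in the algorithm of \cite{BCKZ} and suffices for
its regret theorem.

To quantify it we use the standard device of comparing a count with the
sum of its conditional expectations. The Azuma--Hoeffding inequality
\cite{Azuma,Hoeffding} states that a martingale with $M_0=0$ and
increments in $[-1,1]$ satisfies
\begin{equation}\label{eq:azuma}
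\Pr(|M_t|\ge a)\le 2e^{-a^2/(2t)}\qquad (a>0).
\end{equation}

\section{Online Integrated Algorithm}\label{sec:integrated}
We now describe the stationary model and the algorithm of \cite{BCKZ}, and
then bound the regret.

\subsection{Mathematical Formulation}
There are $n$ items, with rewards $r_i$ and budgets $b_i$, and $m$
customer types, which arrive as independent Poisson processes with rates
$\lambda_j>0$. Independently of the past, each of the $T$ customers thus
has type $j$ with probability $p_j=\lambda_j/\sum_k\lambda_k$. If item $i$
is shown to a customer of type $j$, we say that the \emph{pair} $(i,j)$ is
offered. A sale then occurs with an unknown probability $P^*_{ij}$, again
independently of the past.

Fix a regularization parameter $\mu>0$. For $\Lambda\in\mathbb{R}^n$ and
$P\in[0,1]^{n\times m}$, put $\overline{P}_j=\max_iP_{ij}$ and define the
recommendation probabilities
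\begin{equation}\label{eq:x}
x_{ij}(\Lambda,P)=\frac1{Z_j}
\exp\Big(\frac{(r_i-\Lambda_i)P_{ij}}{\mu\overline{P}_j}\Big),
\end{equation}
where $Z_j$ makes $\sum_ix_{ij}=1$ and $0/0$ is read as $0$. The dual
objective is
\begin{equation}\label{eq:f}
f(\Lambda,P)=\sum_{j=1}^mp_j\,h_j(\Lambda,P)+\frac1T\langle\Lambda,b\rangle,
\qquad h_j(\Lambda,P)=\mu\overline{P}_j\log Z_j .
\end{equation}

As in \cite{BCKZ}, the dual variable ranges over a compact convex set
$\kappa$ of diameter $D>0$, the offline optimum $\Lambda^*$ minimizes
$f(\cdot,P^*)$ over $\kappa$, the number $G$ bounds $\|\nabla_\Lambda f\|$
for $\Lambda\in\kappa$, and the step size is $\eta=D/(G\sqrt T)$. Since
$\partial f/\partial\Lambda_i=b_i/T-\sum_jp_jP_{ij}x_{ij}$, any
$G\ge1+\|b\|/T$ will do. The budgets may grow with $T$, while $\kappa$,
$G$, and the other data of the model stay fixed.

\begin{definition}[\cite{BCKZ}]
The regret of the dual variables $\Lambda_t$ and estimates $P^{(t)}$ is
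\[
\reg_T=\sum_{t=1}^T\big(f(\Lambda_t,P^{(t)})-f(\Lambda^*,P^*)\big).
\]
\end{definition}

We will use three constants:
\[
B=\max_{\Lambda\in\kappa,\;i}|r_i-\Lambda_i|,\qquad
L=B+\mu\log n,\qquad
c=\frac{e^{-2B/\mu}}{n}\min_jp_j .
\]
For $\Lambda\in\kappa$ the exponents in \eqref{eq:x} lie in
$[-B/\mu,B/\mu]$, so
\begin{equation}\label{eq:floor}
p_j\,x_{ij}(\Lambda,P)\ge c .
\end{equation}
We also recall the formula from which the dual arises. With $y$ ranging
over probability vectors,
\[
h_j(\Lambda,P)=\max_y\Big[\sum_i(r_i-\Lambda_i)P_{ij}\,y_i
-\mu\overline{P}_j\sum_iy_i\log y_i\Big].
\]
Indeed, the bracket equals
$h_j-\mu\overline{P}_j\sum_iy_i\log(y_i/x_{ij})$, and this last sum is
nonnegative and vanishes at $y_i=x_{ij}$. Each bracket is affine in
$\Lambda$ and, for $\Lambda\in\kappa$, is $L$-Lipschitz in $P$ for the
entrywise maximum norm. Hence $f$ is convex in $\Lambda$, and
\begin{equation}\label{eq:lip}
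|f(\Lambda,P)-f(\Lambda,Q)|\le L\max_{i,j}|P_{ij}-Q_{ij}|
\qquad(\Lambda\in\kappa).
\end{equation}

\subsection{Integrated Algorithm}
Let $N^{(t)}_{ij}$ and $S^{(t)}_{ij}$ count the offers and the sales of
the pair $(i,j)$ in the first $t$ rounds. Algorithm~\ref{alg} is
\cite[Algorithm 3.2]{BCKZ} with two of its lines spelled out. The
convergence test refers to the latest completed update, since $P^{(t)}$ is
not yet available when customer $t$ is served. Assigning an item ``with
$\Lambda_{t-1}$'' means drawing it from \eqref{eq:x}, which is how
\cite{BCKZ} obtains recommendations from a dual variable. As there, the
budgets act only through $f$.

\begin{algorithm}[ht]
\caption{The integrated algorithm of \cite{BCKZ}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\Lambda_0\in\kappa$,
$P^{(0)}\in[0,1]^{n\times m}$, tolerance $\epsilon>0$, cap $R_{\max}\ge0$.
\FOR{$t=1,\dots,T$}
\STATE Let $j$ be the type of customer $t$.
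\IF{$t\le R_{\max}$, and either $t=1$ or
$\|P^{(t-1)}-P^{(t-2)}\|_F>\epsilon$}
\STATE \emph{UCB round:} offer an $i$ maximizing
$P^{(t-1)}_{ij}+\sqrt{3\log t/(2N^{(t-1)}_{ij})}$ ($=\infty$ if
$N^{(t-1)}_{ij}=0$).
\ELSE
\STATE \emph{Sampling round:} offer $i$ with probability
$x_{ij}(\Lambda_{t-1},P^{(t-1)})$.
\ENDIF
\STATE Set $P^{(t)}_{ij}=S^{(t)}_{ij}/N^{(t)}_{ij}$ for the offered pair,
and keep the other entries.
\STATE Set $\Lambda_t=\mathrm{proj}_\kappa
\big(\Lambda_{t-1}-\eta\nabla_\Lambda f(\Lambda_{t-1},P^{(t)})\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound of Average Regret}
The step size depends on $T$, so each horizon has its own run of the
algorithm. The almost sure statement below holds however these runs are
placed on a common probability space. The cap $R_{\max}$ may depend on $T$
in any way.

\begin{theorem}\label{thm:main}
For Algorithm~\ref{alg},
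\[
\lim_{T\to\infty}\frac{\reg_T}{T}=0\qquad\text{almost surely and in }L^1 .
\]
More precisely, let $U=\min\{R_{\max},\,1+mn/\epsilon\}$. For $T\ge2$,
with probability at least $1-4mn/T^2$,
\begin{equation}\label{eq:rate}
|\reg_T|\le 2GD\sqrt T+2LU+\frac{20L}{c}\sqrt{T\log T},
\end{equation}
and $\E|\reg_T|=O(\sqrt T)$.
\end{theorem}

\begin{proof}
Write $e_t=\max_{i,j}|P^{(t)}_{ij}-P^*_{ij}|\le1$.

\emph{Step 1: the regret is controlled by $\sum_te_t$.}
Let $F_t=f(\cdot,P^{(t)})$, $g_t=\nabla F_t(\Lambda_{t-1})$, and
$d_t=\|\Lambda_t-\Lambda^*\|$. Projection does not increase distances, so
$\|\Lambda_t-\Lambda_{t-1}\|\le\eta G$ and
$d_t^2\le d_{t-1}^2-2\eta\langle g_t,\Lambda_{t-1}-\Lambda^*\rangle+\eta^2G^2$.
As $F_t$ is convex and $G$-Lipschitz on $\kappa$,
\[
F_t(\Lambda_t)-F_t(\Lambda^*)
\le\eta G^2+\langle g_t,\Lambda_{t-1}-\Lambda^*\rangle
\le\frac{d_{t-1}^2-d_t^2}{2\eta}+\frac32\eta G^2 .
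\]
The right-hand sides sum to at most $2GD\sqrt T$. By \eqref{eq:lip} we
have $F_t(\Lambda^*)\le f(\Lambda^*,P^*)+Le_t$, and also
$F_t(\Lambda_t)\ge f(\Lambda_t,P^*)-Le_t\ge f(\Lambda^*,P^*)-Le_t$. Thus
\begin{equation}\label{eq:split}
|\reg_T|\le2GD\sqrt T+L\sum_{t=1}^Te_t .
\end{equation}

\emph{Step 2: there are at most $U$ UCB rounds.}
The $k$th offer of a pair changes one entry of the estimate, by at most
$1/k$. So at most $mn/\epsilon$ updates exceed $\epsilon$. Every UCB round
with $t>1$ directly follows such an update, and none occurs after time
$R_{\max}$.

\emph{Step 3: the estimates converge.}
Fix a pair and drop its indices. Let $q_s$ be the probability that it is
offered in round $s$, given the earlier rounds, and let
$A_t=q_1+\dots+q_t$. By \eqref{eq:floor}, $q_s\ge c$ in every sampling
round, so Step~2 gives $A_t\ge ct/2$ for $t>2U$. Since
$S^{(t)}=P^{(t)}N^{(t)}$, even when $N^{(t)}=0$,
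\begin{equation}\label{eq:identity}
A_t\,(P^{(t)}-P^*)=\big(S^{(t)}-P^*A_t\big)-P^{(t)}\big(N^{(t)}-A_t\big).
\end{equation}
Both $S^{(t)}-P^*A_t$ and $N^{(t)}-A_t$ are martingales, because each
increment is an indicator minus its conditional probability. By
\eqref{eq:azuma} and a union bound, with probability at least $1-4mn/T^2$
all $2mn$ of these martingales have absolute value at most
$\sqrt{6t\log T}$ for every $t\le T$. In that case \eqref{eq:identity}
gives
\[
e_t\le\frac4c\sqrt{\frac{6\log T}{t}}\quad(2U<t\le T),
\qquad\text{so}\qquad
\sum_{t=1}^Te_t\le2U+\frac{20}{c}\sqrt{T\log T}.
\]
With \eqref{eq:split}, this proves \eqref{eq:rate}. The failure
probabilities are summable in $T$, so the Borel--Cantelli lemma gives the
almost sure limit. Finally, each martingale has variance at most $t$, so
\eqref{eq:identity} also gives $\E e_t\le4mn/(c\sqrt t)$ for $t>2U$. By
\eqref{eq:split}, $\E|\reg_T|=O(\sqrt T)$.
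\end{proof}

\begin{remark}
Sampling from \eqref{eq:x} is essential: the theorem fails if the most
probable item is offered instead. Take $m=1$, $n=2$, $r=(2,1)$, $b=(T,T)$,
$\kappa=[0,1]^2$, $\Lambda_0=0$, $P^*=(1,\frac12)$, and $P^{(0)}=(1,1)$.
All gradients are nonnegative, so $\Lambda_t=0$ for all $t$, and this value
is optimal. Item 1 is always the more probable one. Item 2 is therefore
offered at most $U$ times, and with probability at least $2^{-U}$ it sells
every time. The average regret is then the positive constant
$f(0,P^{(0)})-f(0,P^*)$.
\end{remark}

\subsection{Running UCB Indefinitely}
The proof of the main theorem is now complete. One could also disable both
stopping rules, for instance by taking $\epsilon=0$ and $R_{\max}=T$. The
limit survives, because UCB eventually returns to every item, a known fact
(see, e.g., \cite{TRY}) that we reprove in the form needed. We use the
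reward-stack model \cite{LS}: each pair has its own independent sequence
of Bernoulli$(P^*_{ij})$ variables, shared by all horizons, whose $k$th
term decides its $k$th offer. This does not change the law of any run.

\begin{proposition}
Let $\epsilon\in\mathbb{R}$ and $R_{\max}$ be arbitrary functions of $T$.
Then $\reg_T/T\to0$ in $L^1$, and almost surely in the reward-stack model.
\end{proposition}

\begin{proof}
Fix an integer $K\ge1$. Call an offer \emph{early} if it is among the
first $4K$ offers of its pair, so that at most $4Kmn$ offers are early.
Suppose that $s\ge e^{3K}$ and $N^{(s-1)}_{ij}<K$ for some pair. Its UCB
index in round $s$ is at least $w=\sqrt{3\log s/(2K)}>2$, while a pair
with $4K$ or more offers has index at most $1+w/2<w$. A UCB round
therefore makes an early offer whenever type $j$ arrives. Together with
\eqref{eq:floor}, this shows that round $s$, of either kind, makes an
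early offer with conditional probability at least $c$.

Let $\tau=\lceil\sqrt T\rceil$. If some pair has fewer than $K$ offers at
time $\tau$, the number of early offers falls short of the sum of their
conditional probabilities by at least $c(\tau-e^{3K})-4Kmn$, which exceeds
$c\tau/2$ for large $T$. By \eqref{eq:azuma} this has probability at most
$2e^{-c^2\tau/8}$, which is summable in $T$. So almost surely, for all
large $T$, we have $e_t\le W_K$ for $\tau\le t\le T$, where $W_K$ is the
supremum, over all pairs and all $k\ge K$, of the absolute error of the
mean of the first $k$ terms of the stack. By \eqref{eq:split},
$\limsup_T|\reg_T|/T\le LW_K$, and $W_K\to0$ as $K\to\infty$ by the strong
law of large numbers. Since \eqref{eq:split} also bounds $|\reg_T|/T$ by a
constant, convergence in $L^1$ follows.
\end{proof}

\section{Online Non-Stationary Problem}\label{sec:nonstat}
When the arrival rates vary, \cite{BCKZ} cuts time into segments and runs
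Algorithm~\ref{alg} on each of them. Our proof applies to a segment with
almost no change.

\subsection{Algorithm Description}
Suppose that on the segment the rate of type $j$ stays in $[\ell_j,u_j]$,
with $\ell_j>0$. The conditional probability $\phi_j(t)$ that customer $t$
has type $j$ is an average of values of $\lambda_j/\sum_k\lambda_k$, so
\[
\frac{\ell_j}{\sum_ku_k}\le\phi_j(t)\le\frac{u_j}{\sum_k\ell_k}.
\]
The algorithm picks a weight $p_j$ from the same interval and uses it in
\eqref{eq:f}. The segments are chosen so that these intervals have length
at most a prescribed $\delta$, and hence $|\phi_j(t)-p_j|\le\delta$. Let
$f'_t$ be \eqref{eq:f} with $\phi_j(t)$ in place of $p_j$. The regret over
the $T$ customers of the segment is
\[
\reg'_T=\sum_{t=1}^T\big(f'_t(\Lambda_t,P^{(t)})-f(\Lambda^*,P^*)\big).
\]

\subsection{Upper Bound of Average Regret}
\begin{corollary}
Almost surely,
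$\limsup_{T\to\infty}|\reg'_T|/T\le m(\mu\log n+B)\,\delta$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses the arrival law only through the
bound $q_s\ge c$. This bound still holds if $\min_jp_j$ is replaced by
$\min_j\ell_j/\sum_ku_k$ in the definition of $c$. The weights need not
sum to one, which only multiplies $L$ by $\sum_jp_j$ in \eqref{eq:lip} and
\eqref{eq:split}. Thus $\reg_T/T\to0$ almost surely. The maximum formula
for $h_j$ gives $|h_j|\le L$ on $\kappa$, so $|f'_t-f|\le mL\delta$ and
$|\reg'_T-\reg_T|\le mL\delta T$.
\end{proof}

Let $r^*=\max_ir_i$. If $B\le r^*$, as happens when the rewards are
nonnegative and $\kappa\subseteq[0,r^*]^n$, we recover the bound
$m(\mu\log n+r^*)\delta$ of \cite[Theorem 4.4]{BCKZ}. Some restriction of
this kind is implicit there, since an upper bound on $\log Z_j$ is used as
a bound on its absolute value.

\section{Conclusion}\label{sec:conclusion}
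The average regret of the integrated algorithm vanishes for an elementary
reason. Bounded dual variables and entropy regularization keep every
recommendation probability away from zero, and identity
\eqref{eq:identity} then shows that every purchase probability is learned
at the square-root rate. Gradient descent does the rest. In particular,
Theorem~\ref{thm:main} remains true if UCB is replaced by any other rule
for choosing items from the observed data, or is omitted altogether.

\section{Future Work}\label{sec:future}
Our constant $1/c$ grows exponentially in $B/\mu$. This is harmless for
fixed $\mu$, but a polynomial dependence would be needed to let $\mu$
shrink quickly with $T$, and deliberate exploration may matter in that
regime. Also, the regret studied here and in \cite{BCKZ} compares dual
objective values. It would be useful to have an equally short argument for
realized revenue when sold-out items are withdrawn.

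\appendix
\section{Notations}
\begin{center}
\begin{tabular}{r|l}
$n,\ m,\ T$ & Numbers of items, customer types, and customers\\
$r_i,\ b_i,\ p_j$ & Reward and budget of item $i$; weight of type $j$\\
$P^*,\ P^{(t)},\ e_t$ & True purchase probabilities, their estimate, and its error\\
$N^{(t)},\ S^{(t)}$ & Numbers of offers and sales up to round $t$\\
$A_t$ & Sum of the conditional offer probabilities of a pair\\
$\kappa,\ D,\ G,\ \eta$ & Dual domain, its diameter, gradient bound, and step size\\
$\mu,\ B,\ L$ & Regularization, bound on $|r_i-\Lambda_i|$, Lipschitz constant in $P$\\
$c$ & Lower bound on offer probabilities in a sampling round\\
$U$ & Upper bound on the number of UCB rounds
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{AS} H.~Ahmadi and U.~V. Shanbhag, \emph{On the resolution of
misspecified convex optimization and monotone variational inequality
problems}, arXiv:1408.5532, 2014.

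\bibitem{Azuma} K.~Azuma, \emph{Weighted sums of certain dependent random
variables}, T\^ohoku Math. J., 19 (1967), pp.~357--367.

\bibitem{BLM} S.~Balseiro, H.~Lu, and V.~Mirrokni, \emph{The best of many
worlds: Dual mirror descent for online allocation problems},
arXiv:2011.10124, 2020.

\bibitem{BCKZ} A.~Boskovic, Q.~Chen, D.~Kufel, and Z.~Zhou, \emph{Online
learning and matching for resource allocation problems},
arXiv:1911.07409, 2019.

\bibitem{HK} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan, \emph{Exploiting
problem structure in optimization under uncertainty via online convex
optimization}, arXiv:1709.02490, 2017.

\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums
of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963),
pp.~13--30.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms},
Cambridge University Press, 2020.

\bibitem{LGW} A.~Lobos, P.~Grigas, and Z.~Wen, \emph{Joint online learning
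and decision-making via dual mirror descent}, arXiv:2104.09750, 2021.

\bibitem{PR} M.~Pedramfar and S.~Ravanbakhsh, \emph{Multi-armed sampling
problem and the end of exploration}, arXiv:2507.10797, 2025.

\bibitem{SJLS} S.~Singh, T.~Jaakkola, M.~L. Littman, and C.~Szepesv\'ari,
\emph{Convergence results for single-step on-policy reinforcement-learning
algorithms}, Machine Learning, 38 (2000), pp.~287--308.

\bibitem{TRY} S.~Trac\`a, C.~Rudin, and W.~Yan, \emph{Regulating greed
over time in multi-armed bandits}, arXiv:1505.05629, 2015.

\bibitem{WHW} Z.~Wang, H.~Hong, and H.~Wang, \emph{When greedy sampling
explores: KL-regularized contextual bandits without eluder-dimension
dependence}, arXiv:2609.13564, 2026.

\bibitem{Zinkevich} M.~Zinkevich, \emph{Online convex programming and
generalized infinitesimal gradient ascent}, in Proceedings of the 20th
International Conference on Machine Learning, 2003, pp.~928--936.
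\end{thebibliography}

\end{document}
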